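\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dk}{\,d\kappa}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Time-consistent investment and consumption proportions under a general discount function: a uniqueness threshold at logarithmic utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Merton's problem on a finite horizon under a positive Lipschitz discount function, and look for open-loop equilibria when the controls are the proportions of wealth consumed and invested. We prove that there is exactly one equilibrium if the relative risk aversions of the consumption and bequest utilities lie between one and a finite constant. The It\^o market may be incomplete, non-Markovian and subject to convex constraints. The interest rate is nonnegative, and both it and the squared market price of risk are integrable. The equilibrium is the limit of the unique Nash equilibria of games with finitely many selves. The bound one is exact. Consider an Inada utility with bounded, non-constant relative risk aversion, used for consumption and, with a weight, for bequest. Uniqueness holds for all weights, horizons, initial wealths, discount functions and markets if and only if the relative risk aversion is nowhere below one. The counterexamples have zero risk premium.
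\end{abstract}

\textbf{Key words}: Merton Problem, Non-Exponential Discounting, Open-Loop Equilibrium, Flow of Forward-Backward Equations, Incomplete Markets, Relative Risk Aversion.

\section{Introduction}

\textit{Background}\medskip

An investor in Merton's model \cite{Merton} who does not discount exponentially will later want to abandon the plan that she finds optimal today. Since Strotz \cite{Strotz}, this conflict has been treated as a game between her successive selves. For the model to predict anything, the game should have one and only one equilibrium.

Feedback equilibria were studied by Ekeland \& Pirvu \cite{EP}, Mar\'in-Solano \& Navas \cite{MN} and Yong \cite{Yong}, with solutions for special utilities. Zhao et al. \cite{ZSW} allowed random coefficients for logarithmic utility, and Mbodji \& Pirvu \cite{MP} stochastic volatility for power utility. Mbodji \cite{Mbodji} treats a general utility in a complete market with constant coefficients. L\"u et al. \cite{LMW} recently proved global well-posedness of the equilibrium HJB equation for bounded, smooth, uniformly elliptic Markovian data.

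Alia et al. \cite{ACKV} set out to combine a general utility, a general discount function and random coefficients. They used the open-loop equilibria of Hu et al. \cite{HJZ}, with the \emph{amounts} consumed and invested as controls, and arrived at a flow of forward-backward stochastic differential equations (FBSDEs). With these controls a deviation leaves later consumption unchanged and falls entirely on the bequest, so all the backward equations are multiples of a single one. For utilities on the real line, Hamaguchi \cite{Ham1} showed that the problem is then equivalent to a time-consistent one whose data are known in advance, and deduced uniqueness in incomplete markets. For flows without such a structure he proved solvability on short horizons \cite{Ham2}, for Lipschitz coefficients and a forward equation that does not involve the martingale integrands.

Two features of \cite{ACKV} motivate the present work. In its power and logarithmic examples, an additive change of the stock holdings makes terminal wealth negative with positive probability, outside the domain of the utility. Also, as observed in \cite[Remark 6.1]{ACKV}, its consumption rules differ from the feedback ones, even for logarithmic utility. Both features come from the choice of controls, on which open-loop equilibria are known to depend (He \& Zhou \cite{HZ}). We take \emph{proportions of wealth} as controls, as Phelps \& Pollak \cite{PP} did in their saving game. Wealth then stays positive, and a deviation rescales all later consumption. The flow of FBSDEs no longer factors, and the diagonal of its martingale integrand enters the volatility of the forward equation.\bigskip

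\textit{Novelty and Contribution}\medskip

Suppose that the discount function is positive and Lipschitz, that relative risk aversion lies in an interval $[1,\Gamma]$, and that the market satisfies hypothesis (H1) below. We prove that, on every finite horizon, there is exactly one equilibrium among all strategies with finite expected utility (Theorem \ref{main}). The filtration is arbitrary, the coefficients may be unbounded, and the portfolio may be constrained. The games with finitely many selves converge to this equilibrium at a rate that does not depend on the market. To our knowledge, this is the first global existence and uniqueness theorem for a time-inconsistent Merton problem with general utility in a non-Markovian market, outside the factorizing case of \cite{ACKV,Ham1}.

We then show that the lower bound one is necessary, utility by utility. If an Inada utility has non-constant relative risk aversion that falls below one somewhere, then it has two equilibria for a suitable bequest weight, horizon, initial wealth and decreasing convex discount function, in a market with zero risk premium (Corollary \ref{iff}). We make no claim about constant relative risk aversion below one, or about feedback equilibria for general utilities.

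Several tools are borrowed. Games on a partition come from \cite{Yong}; see \cite{Ham2,Des} for convergence results in other settings. The endogenous discount rate is an analogue of the utility-weighted rate of \cite{MP,Mbodji}. Pairing the forward and backward differences of two solutions is the method of Hu \& Peng \cite{HP}. Our treatment of the time-consistent problem uses convex compactness, as in \cite{KS}, and the monotonicity of optimal wealth in the initial capital, as in \cite{EM}. The new step is to use this monotonicity and the budget inequality to bound, uniformly in the partition, how the disagreement between two selves varies with wealth. This gives a stability estimate on any horizon.\bigskip

\textit{Structure of the paper}\medskip

Section 2 describes the model. Section 3 characterizes equilibria, and Section 4 proves existence and uniqueness. Section 5 shows that the condition on risk aversion is exact. Section 6 gives explicit examples. Technical proofs are in the Appendix.

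\section{Problem formulation}

We fix $T>0$ and a filtered probability space $(\Omega,\F,(\F_t)_{t\le T},\mathbb P)$ with the usual conditions, carrying a $d$-dimensional $(\F_t)$-Brownian motion $W$. The filtration may be larger than that of $W$.

\subsection{Notations}

We write $\E^t=\E[\,\cdot\mid\F_t]$; for nonnegative variables the value may be infinite. On an interval $[a,b]$, $\kappa$ is Lebesgue measure plus a unit mass at $b$, and $b=T$ unless stated otherwise. Processes are identified if they agree $\mathbb P\otimes\kappa$-a.e. The letter $C$ denotes positive constants that depend only on $T$ and on the numbers $L,\Gamma,\varphi'(1),h'(1),x_0$ introduced below.

\subsection{Financial market}

There is a bond with interest rate $r_0$, and there are $d$ stocks with excess return vector $r$ and volatility matrix $\sigma$. The proportions of wealth held in the stocks must lie in a set $\K\subset\mathbb R^d$.

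\begin{enumerate}
\item[\textbf{(H1)}] The set $\K$ is closed and convex and contains $0$. The processes $r_0\ge0$, $r$ and $\sigma$ are progressively measurable, $\sigma$ is invertible, and $\int_0^T|\sigma|^2ds<\infty$ a.s. With $\theta=\sigma^{-1}r$, we have $\E\int_0^T(r_0+|\theta|^2)ds<\infty$.
\end{enumerate}

\subsection{Investment-consumption policies and wealth process}

A \emph{strategy} on $[a,b]$ is a progressively measurable pair $u=(k,\pi)$ with values in $(0,\infty)\times\K$ such that $\int_a^b(k+|\alpha|^2)ds<\infty$ a.s., where $\alpha=\sigma^\top\pi$. From an $\F_a$-measurable capital $\xi>0$ it generates the positive continuous wealth process
\[
dX=X\{(r_0+\alpha\cdot\theta-k)ds+\alpha\cdot dW\},\qquad X(a)=\xi .
\]
We put $c=kX$ on $[a,b)$ and $c(b)=X(b)$, and call $(c,X)$ a \emph{plan} from $(a,\xi)$. A plan determines its strategy. Strategies can be concatenated at stopping times. A convex combination of two plans is a plan, whose strategy is a wealth-weighted average of the two strategies. On $[0,T]$ the initial capital is a constant $x_0>0$.

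For two plans, set $\Xi=\tilde X/X$ and $\chi=\tilde\alpha-\alpha$. It\^o's formula gives
\begin{equation}\label{ratio}
d\Xi=\Xi\{(\chi\cdot(\theta-\alpha)-(\tilde k-k))ds+\chi\cdot dW\}.
\end{equation}
Let $G$ solve the wealth equation with $\alpha=\theta$, $k=0$ and $G(a)=1$. Then $X/G+\int_a^\cdot(c/G)ds$ is a nonnegative local martingale, and $\sup|\log G|$ is integrable by (H1). Hence, for constant $\xi$,
\begin{equation}\label{UI}
\E\int_a^b\frac cG\dk\le\xi,\quad\text{and the family of all }\log^+c\text{ is uniformly integrable.}
\end{equation}
The \emph{riskless plan} $\pi=0$, $k(s)=1/(1+b-s)$ satisfies $c\ge\xi/(1+T)$.

\subsection{General discounted utility function}

\subsubsection{Discount function, utility functions and objective}

Write $R_\varphi(x)=-x\varphi''(x)/\varphi'(x)$ for relative risk aversion.

\begin{enumerate}
\item[\textbf{(H2)}] The function $\lambda:[0,T]\to(0,\infty)$ is Lipschitz and $\lambda(0)=1$. We let $L$ be a Lipschitz constant of $\log\lambda$.
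\item[\textbf{(H3)}] The functions $\varphi,h\in C^2(0,\infty)$ have positive derivatives, and $1\le R_\varphi,R_h\le\Gamma$ for some constant $\Gamma$.
\end{enumerate}

We normalize $\varphi(1)=h(1)=0$. Put $U(s,\cdot)=\varphi$ for $s<T$ and $U(T,\cdot)=h$, and let
\[
m(s,x)=U_x(s,x),\qquad g(s,x)=x\,m(s,x).
\]
The lower bound in (H3) says that $g$ is nonincreasing in $x$. The self at time $t$ evaluates a strategy by
\[
J(t,u)=\E^t\Big[\int_t^T\lambda(s-t)\varphi(c(s))ds+\lambda(T-t)h(X(T))\Big].
\]
This lies in $[-\infty,\infty)$ by \eqref{UI}. A strategy is \emph{admissible} if $\E\int_0^T|U(s,c)|\dk<\infty$.

\subsubsection{The time-consistent problem}

A \emph{marginal field} on $[a,b]$ is a positive random function $f(s,x)$, progressively measurable for each $x>0$, such that for some constants $K$ and $B$,
\[
f(s,1)\le K,\qquad \frac x{x'}\le\frac{f(s,x')}{f(s,x)}\le\Big(\frac x{x'}\Big)^B\quad\text{for }x\ge x'.
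\]
An example is $wm$, for a bounded positive progressively measurable $w$. Let $F(s,x)=\int_1^xf(s,y)dy$. Then $z\mapsto F(s,e^z)$ is concave, and
\begin{equation}\label{field}
F(s,x)\le f(s,1)\log x,\qquad xf(s,x)\le e^B(K+F^-(s,x)).
\end{equation}
For the second bound when $x<1/e$, integrate $f$ over $[x,ex]$. In particular, $\E\int g(s,c)\dk<\infty$ for admissible strategies.

\begin{proposition}\label{TC}
Let (H1) hold, let $f$ be a marginal field on $[a,b]$, and let $\xi>0$ be $\F_a$-measurable. There is a unique plan $(c,X)$ from $(a,\xi)$, called \emph{optimal for $f$}, such that $V(t)=\E^t\int_t^bcf(s,c)\dk$ satisfies
\begin{equation}\label{VI}
\E^a\int_a^bf(s,c)\tilde c\dk\le V(a)<\infty\quad\text{for every plan $\tilde c$ from }(a,\xi).
\end{equation}
It has the following properties.
\begin{itemize}
\item[(i)] If $\xi$ is constant, then $\E\int|F(s,c)|\dk<\infty$.
\item[(ii)] For $a\le t<t'\le b$ and every plan $(\tilde c,\tilde X)$ on $[t,t']$,
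\[
\E^t\Big[\int_t^{t'}f(s,c)\tilde c\,ds+V(t')\frac{\tilde X(t')}{X(t')}\Big]\le V(t)\frac{\tilde X(t)}{X(t)}.
\]
\item[(iii)] If $(c',X')$ is optimal from $(a,\xi')$, then $c\ge c'$ and $X\ge X'$ on $\{\xi\ge\xi'\}$.
\end{itemize}
\end{proposition}

\begin{proof} See the Appendix. \end{proof}

\section{Equilibrium strategies}

Given a strategy $\hat u$, a constant $v\in(0,\infty)\times\K$ and a stopping time $\tau$, define the spike variation
\[
u^\eps(s)=\begin{cases}v,& s\in[t,t+\eps)\text{ and }s<\tau,\\ \hat u(s),&\text{otherwise.}\end{cases}
\]
The stopping time serves to localize the unbounded coefficients.

\begin{definition}[Open-loop equilibrium in proportions]\label{def}
An admissible strategy $\hat u$ is an equilibrium if, for every $v$ and $\tau$ and for almost every $t$,
\[
\eps^{-1}\big(J(t,u^\eps)-J(t,\hat u)\big)^+\to0\quad\text{in probability as }\eps\downarrow0 .
\]
\end{definition}

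We choose a weak requirement so that uniqueness holds in a large class. Theorem \ref{char} shows that it implies a much stronger one.

\subsection{Adjoint processes}

For a plan $(c,X)$ and $t\le s$, define
\[
p(s;t)=\E^s\int_s^T\lambda(l-t)g(l,c(l))\,\kappa(dl),\qquad P(s)=p(s;s),\qquad Y=P/X .
\]
We abbreviate $g(s,c(s))$ to $g$. For an admissible plan, $p(\cdot;t)$ solves the backward equation with driver $\lambda(s-t)g$ and terminal value $\lambda(T-t)X(T)h'(X(T))$. These equations and the wealth equation form our flow. By (H2),
\begin{equation}\label{pP}
|\log p(s;t)-\log P(s)|\le L(s-t).
\end{equation}

For an admissible plan define, by optional projection,
\[
\rho(s)=-\frac1{P(s)}\E^s\int_s^T\lambda'(l-s)g\,\kappa(dl),\qquad\text{so that }|\rho|\le L .
\]
Since $\lambda(l-s)=1+\int_s^l\lambda'(l-s')ds'$, Fubini's theorem shows that
\begin{equation}\label{mart}
N(s):=P(s)+\int_0^s(g-\rho P)dl=\E^s\Big[\int_0^Tg\dk-\int_0^T\rho P\,dl\Big].
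\end{equation}
Thus $N$ is a martingale and $P$ has a c\`adl\`ag version of class (D). Define $q$ by $d[N,W]=q\,ds$; then $\int_0^T|q|^2ds<\infty$ a.s. The process $q$ plays the role of the diagonal integrand $q(s;s)$ of \cite{ACKV}.

\subsection{A necessary and sufficient condition for equilibrium}

\begin{theorem}\label{char}
Let (H1)--(H3) hold, and let $\hat u=(k,\pi)$ be admissible, with plan $(c,X)$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\hat u$ is an equilibrium.
\item[(b)] $dt\otimes d\mathbb P$-a.e., $X\varphi'(c)=P$ and $(\sigma^\top\tilde\pi-\alpha)\cdot(P(\theta-\alpha)+q)\le0$ for all $\tilde\pi\in\K$.
\item[(c)] There is an adapted process $w>0$, with $w(0)=1$ and $\log w$ pathwise $L$-Lipschitz, such that $(c,X)$ is optimal for $wm$ and
\begin{equation}\label{balance}
w(t)P(t)=\E^t\int_t^Twg\dk\quad\text{for all }t.
\end{equation}
\item[(d)] For all $t<t+\eps\le T$ and every strategy $\tilde u$ equal to $\hat u$ outside $[t,t+\eps)$,
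\[
J(t,\tilde u)-J(t,\hat u)\le C\eps^2P(t)\quad\text{a.s.}
\]
\end{itemize}
\end{theorem}

Condition (b) says that $\alpha$ is the projection of $\theta+q/P$ on $\sigma^\top\K$. We prepare the proof with a lemma and a definition.

\begin{lemma}\label{spike}
In the setting of Theorem \ref{char}, let $v=(k^\circ,\pi^\circ)$, $\chi=\sigma^\top\pi^\circ-\alpha$ and
\[
\Lambda=-(k^\circ-k)P+\chi\cdot(P(\theta-\alpha)+q)-\tfrac12(1+\Gamma)P|\chi|^2 .
\]
There are stopping times $\tau_n$, a.s.\ equal to $T$ for large $n$, with the following property. For $\tau=\tau_n$ and almost every $t$, the quotient $\eps^{-1}(J(t,u^\eps)-J(t,\hat u))$ is bounded below by random variables that converge in $L^1$ to
\[
1_{\{t<\tau\}}\big(\varphi(k^\circ X(t))-\varphi(c(t))+\Lambda(t)\big).
\]
\end{lemma}

\begin{proof} See the Appendix. \end{proof}

A plan with $P(t)<\infty$ satisfies the \emph{Euler inequality on $[t,t']$ with weight $w$} if $w$ is positive and progressively measurable, $|\log(w(s)/w(t))|\le L(s-t)$ on $[t,t']$, and
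\begin{equation}\label{Euler}
\E^t\Big[\int_t^{t'}w\varphi'(c)\tilde c\,ds+w(t')Y(t')\tilde X(t')\Big]\le w(t)Y(t)\tilde X(t)
\end{equation}
for every plan $(\tilde c,\tilde X)$ on $[t,t']$, with equality for $(c,X)$ itself. In this situation put
\begin{equation}\label{eta}
\eta(s)=\log\frac{w(s)}{w(t)\lambda(s-t)}\quad(t\le s<t'),\qquad \eta(t')=\log\frac{w(t')P(t')}{w(t)p(t';t)},
\end{equation}
and, for a progressively measurable $\zeta$ on $[t,t']$,
\[
\A[\zeta]=\frac1{P(t)}\E^t\Big[\int_t^{t'}\lambda(s-t)g\,\zeta(s)ds+p(t';t)\zeta(t')\Big].
\]
The tower property gives $\A[1]=1$, and the equality case of \eqref{Euler} gives $\A[e^\eta]=1$. Using \eqref{pP}, we obtain
\begin{equation}\label{small}
|\eta|\le2L(t'-t),\qquad |\A[\eta]|=\A[e^\eta-1-\eta]\le C(t'-t)^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{char}]
(a)$\Rightarrow$(b). By Lemma \ref{spike}, $\varphi(k^\circ X)-\varphi(c)+\Lambda\le0$ a.e.\ for each $v$. By continuity in $v$, this holds for all $v$ outside a single null set. Taking $\pi^\circ=\pi$ and varying $k^\circ$ near $k$ gives $X\varphi'(c)=P$. Taking $k^\circ=k$ and $\pi^\circ=\pi+\delta(\tilde\pi-\pi)$, dividing by $\delta$ and letting $\delta\downarrow0$ gives the second condition.

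(b)$\Rightarrow$(c). Let $w=\exp(-\int_0^\cdot\rho\,ds)$. By \eqref{mart}, $wP+\int_0^\cdot wg\,ds$ is a local martingale of class (D), which gives \eqref{balance}. For another plan from $(0,x_0)$, \eqref{ratio} shows that $wP\Xi$ has drift
\[
w\Xi\{-g-(\tilde k-k)P+\chi\cdot(P(\theta-\alpha)+q)\}\le-w\Xi\tilde kP=-w\varphi'(c)\tilde c,
\]
because $g=kP$. So $wP\Xi+\int_0^\cdot w\varphi'(c)\tilde c\,ds$ is a nonnegative local supermartingale, hence a supermartingale. This gives \eqref{VI} for $f=wm$.

(c)$\Rightarrow$(d). By Proposition \ref{TC}(ii) and \eqref{balance}, the Euler inequality holds on every interval. Take $t'=t+\eps$. Let $\zeta=\log(\tilde c/c)$ on $[t,t')$ and $\zeta(t')=\log(\tilde X(t')/X(t'))$, so that $\tilde c=ce^{\zeta(t')}$ from $t'$ on. Then \eqref{Euler} reads $\A[e^{\eta+\zeta}]\le1$. Since $U(s,e^z)$ is concave in $z$,
\[
\frac{J(t,\tilde u)-J(t,\hat u)}{P(t)}\le\A[\zeta]\le\A[e^{\eta+\zeta}-1-\eta]\le|\A[\eta]|\le C\eps^2 .
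\]

Finally, (d) clearly implies (a).
\end{proof}

\section{Equilibrium when the coefficients are random}

Let $\Pi=\{0=t_0<\dots<t_n=T\}$ be a partition, with steps $\Delta_j=t_{j+1}-t_j$ and mesh $|\Pi|$. An admissible $u$ is a \emph{Nash equilibrium on $\Pi$} if, for each $j<n$, $J(t_j,\tilde u)\le J(t_j,u)$ a.s.\ whenever $\tilde u=u$ outside $[t_j,t_{j+1})$. Our main result is the following.

\begin{theorem}\label{main}
Let (H1)--(H3) hold. For every $x_0>0$ there is exactly one equilibrium $\hat u$. For every partition $\Pi$ there is exactly one Nash equilibrium on $\Pi$. Their consumption processes $\hat c$ and $c^\Pi$ satisfy
\[
\E\int_0^Tg(s,\hat c(s))\,\big|\log c^\Pi(s)-\log\hat c(s)\big|^2\dk\le C|\Pi| .
\]
\end{theorem}

We assume (H1)--(H3) in the rest of this section.

\subsection{Games with finitely many selves}

A subscript $j$ denotes the value at $t_j$. For $j\ge1$ let
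\[
\beta_j=p(t_j;t_{j-1})/P_j-1,\qquad\text{so that }|\beta_j|\le C\Delta_{j-1}.
\]
This measures the disagreement between two consecutive selves about the value of wealth at $t_j$.

A plan on $[t_j,T]$ is \emph{supported on $\Pi$} if, with one weight $w$, it satisfies the Euler inequality on each $[t_i,t_{i+1}]$, $i\ge j$. By iteration, it then does so between any two of these grid points. So a plan supported on $\Pi$ is supported on every coarser partition. By the proof of Theorem \ref{char}, an equilibrium is supported on every partition.

For two plans $(c,X)$ and $(c',X')$, write $z=\log(c/c')$, $g'=g(s,c')$ and $\bar g=\max(g,g')$. Other primed processes also refer to the second plan. Define
\[
d_j=\E^{t_j}\int_{t_j}^T\lambda(s-t_j)\Big(\frac{g'z^+}{P'_j}+\frac{gz^-}{P_j}\Big)\dk,\qquad Q_j=\E^{t_j}\int_{t_j}^T\bar gz^2\dk .
\]

\begin{lemma}\label{dist}
Consider two plans on $[t_j,T]$ that are supported on $\Pi$.
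\begin{itemize}
\item[(i)] We have $|\log(P_j/P_j')|\le Cd_j$ and, if $j\ge1$, $|\beta_j-\beta_j'|\le C\Delta_{j-1}d_j$.
\item[(ii)] On any event of $\F_{t_j}$ on which $X_j\ge X'_j$ and $c\ge c'$, we have $d_j\le C\log(X_j/X'_j)$.
\item[(iii)] If $X_j=X_j'$, then $d_j\le C$, $Q_j\le CP'_j$ and $d_j^2\le CQ_j/P_j'$.
\item[(iv)] If $X_j=1$ or $X_j=x_0$, then $P_j\le C$.
\end{itemize}
\end{lemma}

\begin{proof} See the Appendix. \end{proof}

The first-order condition of player $i$ is that, for every plan $(\tilde c,\tilde X)$ on $[t_i,t_{i+1}]$,
\begin{equation}\label{Nash}
\E^{t_i}\Big[\int_{t_i}^{t_{i+1}}\lambda(s-t_i)\varphi'(c)\tilde c\,ds+(1+\beta_{i+1})Y_{i+1}\tilde X_{i+1}\Big]\le Y_i\tilde X_i .
\end{equation}
Equality for $(c,X)$ itself is automatic, by the tower property.

\begin{proposition}\label{finite}
For each $j$ and each $\F_{t_j}$-measurable $\xi>0$, there is a unique plan $c^{j,\xi}$ from $(t_j,\xi)$ that has $P_j<\infty$ and satisfies \eqref{Nash} for all $i\ge j$. It is supported on $\Pi$, and $c^{j,\xi}\ge c^{j,\xi'}$ on $\{\xi\ge\xi'\}$. The plan $c^\Pi=c^{0,x_0}$ is the unique Nash equilibrium on $\Pi$.
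\end{proposition}

\begin{proof}
Any plan with $P_j<\infty$ that satisfies \eqref{Nash} for $i\ge j$ is supported. Indeed, by \eqref{pP} we may take $w_j=1$, $w(s)=w_i\lambda(s-t_i)$ on $[t_i,t_{i+1})$, and $w_{i+1}=w_i(1+\beta_{i+1})$.

We prove existence, uniqueness and monotonicity by backward induction. The case $j=n$ is trivial. Assume the case $j+1$, and let $p^\xi$ be the value of $p(t_{j+1};t_j)$ for $c^{j+1,\xi}$. On $\{\xi\ge\xi'\}$,
\[
1\le p^{\xi'}/p^{\xi}\le(\xi/\xi')^C .
\]
The first inequality holds because $g$ is nonincreasing. The second follows from Lemma \ref{dist}(i) and (ii), since $p^\xi=(1+\beta_{j+1})P_{j+1}$ and $1+\beta_{j+1}\ge e^{-LT}$.

Hence $x\mapsto p^x/x$ extends from rational $x$ to a continuous random function $f(t_{j+1},x)$. Comparing $\xi$ with rationals shows that $f(t_{j+1},\xi)=p^\xi/\xi$ for random $\xi$ as well. Put $f(s,x)=\lambda(s-t_j)\varphi'(x)$ for $t_j\le s<t_{j+1}$. By Lemma \ref{dist}(iv), $f$ is a marginal field on $[t_j,t_{j+1}]$. A plan from $(t_j,\xi)$ has the required properties exactly when it is optimal for $f$ on $[t_j,t_{j+1}]$ and continues as $c^{j+1,X_{j+1}}$. Proposition \ref{TC} completes the induction.

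Being supported, $c^\Pi$ is optimal for $wm$, so it is admissible by Proposition \ref{TC}(i). It remains to show that, for admissible plans, \eqref{Nash} is equivalent to the Nash property. By scaling we may take $\tilde X_i=X_i$. If player $i$ deviates to $(\tilde c,\tilde X)$, later consumption is multiplied by $\tilde X_{i+1}/X_{i+1}$. So \eqref{Nash} says that
\[
\E^{t_i}\int_{t_i}^T\lambda(s-t_i)m(s,c)(\tilde c-c)\dk\le0 .
\]
This is sufficient by concavity. For necessity, let player $i$ deviate to $c+\delta(\tilde c-c)$, with $\delta\le1/2$. The difference quotients of the utility are at least $-Cg$, so Fatou's lemma applies as $\delta\downarrow0$.
\end{proof}

\subsection{A stability estimate}

\begin{proposition}\label{stab}
If a plan $(c',X')$ from $(0,x_0)$ is supported on $\Pi$, then the pair $(c^\Pi,c')$ satisfies $Q_0\le C|\Pi|$.
\end{proposition}

We need an elementary inequality.

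\begin{lemma}\label{elem}
Let $x,x',y,y'>0$ and $z=\log(x/x')$. Suppose that $|\log(y/y')+\gamma z|\le\delta$, where $1\le\gamma\le B$ and $0\le\delta\le B$. Then, with positive constants $C_1,C_2$ depending only on $B$,
\begin{multline*}
|x-x'|\big(|y-y'|+(|z|+\delta)\min(y,y')\big)+\max(xy,x'y')z^2\\
\le C_1(x-x')(y'-y)+C_2\delta^2x'y' .
\end{multline*}
\end{lemma}

\begin{proof} See the Appendix. \end{proof}

\begin{proof}[Proof of Proposition \ref{stab}]
By Lemma \ref{dist}(iii) and (iv), we may assume that $|\Pi|$ is smaller than any given constant $1/C$. For each $i$, restart the finite game from the wealth $X_i'$, and let $e_i$ be the essential supremum of $d_i$ for the pair $(c^{i,X'_i},c')$. Then $e_i\le C$ and $e_n=0$.

Fix $j<n$ and let $(c,X)$ be the plan $c^{j,X_j'}$. We shall prove that
\begin{equation}\label{goal}
Q_j\le CP_j'\Big(|\Pi|+\sum_{i=j}^{n-1}\Delta_ie_{i+1}^2\Big).
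\end{equation}
By Lemma \ref{dist}(iii), this gives $e_j^2\le C(|\Pi|+\sum_{i\ge j}\Delta_ie_{i+1}^2)$. The discrete Gronwall lemma then yields $\max_je_j^2\le C|\Pi|$. The proposition follows from \eqref{goal} with $j=0$ and Lemma \ref{dist}(iv).

\emph{Step 1: the accumulated error.} Let $\eta^i$ be the process \eqref{eta} for $c'$ on $[t_i,t_{i+1}]$. Define $M_j=0$ and $M(s)=M_i+\eta^i(s)$ on $[t_i,t_{i+1}]$, so that $|M|\le2LT$. By \eqref{small}, $\A[(M_i+\eta^i)^2]\le M_i^2+C\Delta_i^2$. With \eqref{pP}, this gives
\[
\E^{t_i}\Big[\int_{t_i}^{t_{i+1}}\lambda(s-t_i)g'M^2ds+e^{-L\Delta_i}P'_{i+1}M_{i+1}^2\Big]\le P_i'(M_i^2+C\Delta_i^2).
\]
Multiply by $e^{-Lt_i}$ and sum, using $\E^{t_j}P_i'\le CP_j'$. We obtain
\begin{equation}\label{M}
\max_{i\ge j}\E^{t_j}[P_i'M_i^2]+\E^{t_j}\int_{t_j}^Tg'M^2ds\le C|\Pi|P_j' .
\end{equation}

\emph{Step 2: comparison at the grid points.} Put $z_i=\log(X_i/X_i')$ and $\tilde Y_i=e^{M_i}Y_i'$. For $i>j$, the plan $c$ coincides with $c^{i,X_i}$ from $t_i$ on. Compare it first with $c^{i,X_i'}$. These two plans are ordered like $X_i$ and $X'_i$, so their distance $d_i$ is at most $C|z_i|$ by Lemma \ref{dist}(ii). Since $g$ is nonincreasing, the plan with more wealth has the smaller $P_i$.

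Next compare $c^{i,X'_i}$ with $c'$, from which its distance is at most $e_i$. Apply Lemma \ref{dist}(i) to both comparisons and recall that $Y=P/X$. For some random $\gamma_i\in[1,C]$ and $\delta_i=Ce_i+|M_i|\le C$, we get
\begin{equation}\label{grid}
|\log(Y_i/\tilde Y_i)+\gamma_iz_i|\le\delta_i,\qquad|\beta_i-\beta_i'|\le C\Delta_{i-1}(|z_i|+\delta_i).
\end{equation}

\emph{Step 3: the energy inequality.} Let $\En_i=(X_i-X_i')(\tilde Y_i-Y_i)$, so that $\En_j=0$. Test \eqref{Nash} for $c$ against $c'$. Test \eqref{Euler} for $c'$, multiplied by $e^{M_i}/w_i$, against $c$. Subtract from each its equality case and add the results:
\begin{multline}\label{energy}
\E^{t_i}\Big[\int_{t_i}^{t_{i+1}}\lambda(s-t_i)(c-c')\big(e^M\varphi'(c')-\varphi'(c)\big)ds\\
+\En_{i+1}+(X_{i+1}-X'_{i+1})(\beta'_{i+1}\tilde Y_{i+1}-\beta_{i+1}Y_{i+1})\Big]\le\En_i .
\end{multline}
By the Euler inequalities, every product that occurs here has finite conditional expectation given $\F_{t_j}$.

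By (H3), Lemma \ref{elem} applies to $(c,c',\varphi'(c),e^M\varphi'(c'))$ with $\delta=|M|$. So the integrand in \eqref{energy} is at least $C^{-1}\bar gz^2-Cg'M^2$. For the last term, omitting the index $i+1$,
\[
|\beta'\tilde Y-\beta Y|\le C\Delta_i|\tilde Y-Y|+|\beta-\beta'|\min(Y,\tilde Y).
\]
By \eqref{grid} and Lemma \ref{elem}, that term is therefore at least $-C_0\Delta_i\En_{i+1}-C\Delta_i\delta_{i+1}^2P'_{i+1}$, for a fixed constant $C_0$. Hence
\begin{multline*}
\E^{t_j}\Big[C^{-1}\int_{t_i}^{t_{i+1}}\bar gz^2ds+(1-C_0\Delta_i)\En_{i+1}-\En_i\Big]\\
\le C\,\E^{t_j}\Big[\int_{t_i}^{t_{i+1}}g'M^2ds+\Delta_i(e_{i+1}^2+M_{i+1}^2)P'_{i+1}\Big].
\end{multline*}
Assume $C_0|\Pi|\le1/2$. Multiply by $\prod_{l=j}^{i-1}(1-C_0\Delta_l)\in[e^{-2C_0T},1]$ and sum over $i$. The terms in $\En$ telescope, leaving a multiple of $\En_n$. Lemma \ref{elem} gives $\En_n\ge C^{-1}\bar g(T)z(T)^2-CM_n^2P_n'$. Together with \eqref{M}, this proves \eqref{goal}.
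\end{proof}

\subsection{Existence and uniqueness}

\begin{proof}[Proof of Theorem \ref{main}]
The finite games are covered by Proposition \ref{finite}. An equilibrium is supported on every partition, so Proposition \ref{stab} gives the stated rate for any equilibrium.

Let $c^\ell$ be the Nash equilibrium on the uniform partition with $2^\ell$ steps. By the rate, $c^\ell$ converges in measure to the consumption of every equilibrium. So two equilibria have the same $c$, hence the same $P$, the same $X=P/\varphi'(c)$, and the same strategy. This proves uniqueness.

For existence, Proposition \ref{stab} gives, for $\ell'>\ell$,
\[
\E\int_0^T\max(g^\ell,g^{\ell'})\,|\log c^\ell-\log c^{\ell'}|^2\dk\le C2^{-\ell},\qquad g^\ell=g(s,c^\ell).
\]
By \eqref{UI}, the sequence $c^\ell$ is bounded in measure, and hence so is $1/g^\ell$. Thus $\log c^\ell$ is Cauchy in measure, and $c^\ell$ converges to a finite positive process $c$. By (H3), the same estimate shows that $\sqrt{g^\ell}$ is Cauchy in $L^2$. So $g^\ell\to g(s,c)$ in $L^1(\mathbb P\otimes\kappa)$.

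Let $w^\ell$ be the weight of $c^\ell$, with $w^\ell(0)=1$. Along a subsequence, $w^\ell(t)$ converges weak$^*$ in $L^\infty(\F_t)$ to some $w(t)$ at every dyadic point $t$. The linear inequalities
\[
e^{-L(s-t)}w^\ell(t)\le w^\ell(s)\le e^{L(s-t)}w^\ell(t)
\]
hold for grid points $t$ and all $s\ge t$. They show that $w$ extends to an adapted process with $\log w$ pathwise $L$-Lipschitz, and that $w^\ell\to w$ weak$^*$ in $L^\infty(\mathbb P\otimes\kappa)$.

For dyadic $t$, $A\in\F_t$ and large $\ell$, the equality case of \eqref{Euler} on $[t,T]$ gives
\[
\E\Big[1_Aw^\ell(t)\int_t^T\lambda(s-t)g^\ell\dk\Big]=\E\Big[1_A\int_t^Tw^\ell g^\ell\dk\Big].
\]
In the limit we obtain \eqref{balance} for $(c,w)$, first at dyadic points and then at all $t$ by approximation from the right.

It remains to show that $c$ is the consumption of an optimal plan. Let $c^*$ be optimal for $wm$ from $(0,x_0)$. The optimality of $c^\ell$ and of $c^*$ gives
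\[
\E\int w^\ell m(s,c^\ell)c^*\dk\le\E\int w^\ell g^\ell\dk,\qquad
\E\int wm(s,c^*)c^\ell\dk\le\E\int wg(s,c^*)\dk .
\]
Both inequalities pass to the limit: the first after truncating $m(s,c^\ell)c^*$ at a constant, the second by Fatou's lemma. Adding the limits,
\[
\E\int w\,(m(s,c)-m(s,c^*))(c^*-c)\dk\le0 .
\]
Since $m$ is strictly decreasing, $c=c^*$. This plan is admissible and satisfies Theorem \ref{char}(c), so it is an equilibrium.
\end{proof}

\section{Multiple equilibria when the coefficients are deterministic}

We now drop (H3). Let $\varphi,h\in C^2(0,\infty)$ have positive first and negative second derivatives. Let $\varphi$ satisfy the Inada conditions, and write $\mathcal I=(\varphi')^{-1}$. We use a market with constant $r_0\ge0$, $r=0$, $\sigma=I_d$ and any $\K$ as in (H1). In this market all plans are integrable, so $J$ is well defined and Definition \ref{def} applies.

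\begin{theorem}\label{mult}
Suppose that $R_h(x_*)<\min\{1,R_\varphi(c_*)\}$ for some $x_*,c_*>0$. Then there are $a,r_0,T,x_0>0$ and $\nu\in(0,1)$ such that the problem with utilities $\varphi$ and $ah$ and discount function
\[
\lambda(l)=\nu+(1-\nu)e^{-l/\nu^2}
\]
has at least two equilibria in this market.
\end{theorem}

\begin{corollary}\label{iff}
Let $\varphi$ be as above, with $R_\varphi$ bounded and not constant, and let the bequest utility be $a\varphi$. The equilibrium exists and is unique for all $a,T,x_0>0$, all markets satisfying (H1) and all discount functions satisfying (H2) if and only if $R_\varphi\ge1$ on $(0,\infty)$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{main}. If $R_\varphi<1$ at some point, choose a second point where $R_\varphi$ takes a different value. Let $x_*$ be the one with the smaller value and $c_*$ the other, and apply Theorem \ref{mult} with $h=\varphi$.
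\end{proof}

To prove the theorem we first give a verification lemma.

\begin{lemma}\label{verif}
In this market and under (H2), let $\hat u=(k,0)$, where $k$ is deterministic, positive and continuous on $[0,T]$. If $X\varphi'(c)=P$ on $[0,T)$, then $\hat u$ is an equilibrium.
\end{lemma}

\begin{proof}
Let $\Xi=X^\eps/X$. The coefficients in \eqref{ratio} are bounded, so
\[
\E^t\Xi(s)-1=-\E^t\int_t^s\Xi(k^\eps-k)dl=O(\eps)\quad\text{on }[t,t+\eps].
\]
We have $\varphi'(c)(c^\eps-c)=P(k^\eps\Xi-k)$, and $p$ is deterministic. By concavity,
\begin{multline*}
J(t,u^\eps)-J(t,\hat u)\le\E^t\int_t^{t+\eps}\Big\{\big(\lambda(s-t)P(s)-p(t+\eps;t)\big)\Xi(k^\eps-k)\\
+\lambda(s-t)Pk(\Xi-1)\Big\}ds .
\end{multline*}
This is $o(\eps)$, by the continuity of $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mult}]
Put $r_0=c_*/x_*$, $A=\varphi'(c_*)/h'(x_*)$ and $a=A/\nu$. We use the time to go $l=T-t$ and fix the bequest $\xi$. The condition of Lemma \ref{verif} becomes
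\begin{equation}\label{back}
\begin{gathered}
\dot x=c-r_0x,\qquad x(0)=\xi,\qquad c=\mathcal I(P/x),\\
P(l)=a\lambda(l)\xi h'(\xi)+\int_0^l\lambda(l-s)\frac{c(s)P(s)}{x(s)}ds .
\end{gathered}
\end{equation}
This system does not involve $T$. Since $\lambda$ is a sum of two exponentials, it is equivalent to an ODE with locally Lipschitz coefficients. We shall find two of its wealth paths that cross.

\emph{Step 1: a limiting equation.} Let $P_\xi=A\xi h'(\xi)$, and let $y(l;\xi)$ solve
\[
\dot y=\mathcal I(P_\xi/y)-r_0y,\qquad y(0)=\xi .
\]
Then $y(\cdot;x_*)\equiv x_*$. The derivative $D=\partial_\xi y(\cdot;x_*)$ satisfies $D(0)=1$ and
\[
\dot D=\frac{r_0}{R_\varphi(c_*)}\big\{(1-R_\varphi(c_*))D-(1-R_h(x_*))\big\}.
\]
By hypothesis, the right side is negative at $D=0$ and at $D=1$, hence on $[0,1]$. So $D(T_0)<0$ for some $T_0$. Thus there are $\xi_1<\xi_2$ near $x_*$ whose solutions exist on $[0,T_0]$ and satisfy $y(T_0;\xi_1)>y(T_0;\xi_2)$.

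\emph{Step 2: small $\nu$.} Let $\xi\in\{\xi_1,\xi_2\}$. In \eqref{back} we have $P\ge P_\xi$, so ODE comparison gives $\xi e^{-r_0l}\le x\le y$. Hence $c/x\le K$ on $[0,T_0]$, with $K$ independent of $\nu$. Gronwall's lemma bounds $P$, so the solution exists on $[0,T_0]$. Integrating the equation for $P$,
\[
0\le\int_0^{T_0}(P-P_\xi)dl\le\nu P_\xi+K(\nu T_0+\nu^2)\int_0^{T_0}P\,dl .
\]
Thus $P\to P_\xi$ in $L^1(0,T_0)$ as $\nu\downarrow0$.

The function $\mathcal I$ is positive, decreasing and $C^1$, and $P_\xi/x$ stays in a fixed compact subset of $(0,\infty)$. Therefore $\dot y-\dot x\le K'(y-x)+K'(P-P_\xi)$, with $K'$ independent of $\nu$. So $x\to y$ uniformly on $[0,T_0]$.

For small $\nu$ we now have $x(T_0;\xi_1)>x(T_0;\xi_2)$, whereas $x(0;\xi_1)<x(0;\xi_2)$. The two paths therefore take a common value $x_0$ at some $T\in(0,T_0)$. By Lemma \ref{verif}, they give two equilibria for this $T$ and $x_0$, with different bequests.
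\end{proof}

\section{Special utility functions}

\subsection{Logarithmic utility function}

Let $\varphi=\log$ and $h=a\log$, under (H1) and (H2). Then $P$ is deterministic and $q=0$. By Theorem \ref{char}(b), $\hat\alpha$ is the projection of $\theta$ on $\sigma^\top\K$, and
\[
\hat c(t)=\Big(a\lambda(T-t)+\int_t^T\lambda(s-t)ds\Big)^{-1}\hat X(t).
\]
This is the feedback consumption rule of \cite{MN}. Formula (5.10) of \cite{ACKV} has $\lambda(T-t)/\lambda(T-s)$ in place of $\lambda(s-t)$. In this example, the difference noted there thus disappears when the controls are proportions.

\subsection{Logarithmic consumption and power bequest}

Multiplicity also occurs with the usual hyperbolic discount function. In the market of Section 5 take $r_0=0$, $\varphi=\log$, $h(x)=x^\gamma/\gamma$ with any $\gamma\in(0,1)$, and $\lambda(l)=1/(1+l)$. Put $B=X(T)^\gamma$. At time to go $l$, the condition of Lemma \ref{verif} reads $1/k=\log(1+l)+B/(1+l)$. So every root $B$ of
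\[
\log x_0=\Psi(B):=\frac{\log B}\gamma+\int_1^{1+T}\frac{y\,dy}{y\log y+B}
\]
gives an equilibrium. If $B\ge1$ and $1+T\ge2B$, keeping only the range $[B,2B]$ in the differentiated integral gives
\[
B\Psi'(B)\le\frac1\gamma-\frac{B\log2}{(1+\log2B)^2}.
\]
The right side is negative for large $B$. On the other hand, $\Psi(B)\to\infty$ as $B\to\infty$ for fixed $T$. Hence, for every sufficiently long horizon, some initial wealth has at least two equilibria, however close $R_h=1-\gamma$ is to one.

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{TC}]
Replacing $f(s,x)$ by the marginal field $(\xi\wedge1)^{B-1}\xi f(s,\xi x)$, we may take $\xi=1$ in Steps 1 and 2.

\emph{Step 1: a maximizer.} Let $\Phi(u)=\E\int_a^bF(s,c)\dk$. Its supremum is finite, by \eqref{UI}, \eqref{field} and the riskless plan. Pathwise, $\log c$ is concave in $(k,\alpha)$, so $\Phi$ is concave. The average of two different strategies has consumption at least $\sqrt{cc'}$, with strict inequality on a set of positive measure. So there is at most one maximizer.

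Let $u_n$ be a maximizing sequence. By \eqref{field} and \eqref{UI}, $\E[f(b,1)\log^-X_n(b)]$ is bounded. Write $\chi_n=\alpha_n-\theta$ and $Z_n=\int_a^b\chi_n\cdot dW-\frac14\int_a^b|\chi_n|^2ds$. Then $\E e^{Z_n/2}\le1$, and
\[
\int_a^b\big(\tfrac14|\chi_n|^2+k_n\big)ds=Z_n+\log G(b)-\log X_n(b).
\]
Thus $\alpha_n$ is bounded in $L^2$ and $k_n$ in $L^1$ for the measure $(f(b,1)\wedge1)\,d\mathbb P\,ds$.

We use Mazur's lemma and the theorem of Koml\'os \cite{Komlos}, by which an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge a.e. Passing to convex combinations, which are still maximizing, we may assume that $\alpha_n\to\alpha$ in this $L^2$ space and a.e., and that $k_n\to k$ a.e. Then $\alpha\in\sigma^\top\K$ and $\int(k+|\alpha|^2)ds<\infty$ a.s.

Along a subsequence the stochastic integrals converge uniformly a.s. Fatou's lemma for $\int k_nds$ then gives $\limsup c_n\le c$, where $c$ is generated by $(k,\alpha)$. The variables $F^+(s,c_n)$ are uniformly integrable, so $\Phi(u)\ge\limsup\Phi(u_n)$. Since $F(s,0+)=-\infty$, we have $k>0$ a.e. Hence $u$ is a maximizer. Property (i) holds, and $\E V(a)<\infty$ by \eqref{field}.

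\emph{Step 2: first-order conditions.} For $\delta\le1/2$, the difference quotients of $F$ along the plans $c+\delta(\tilde c-c)$ are at least $-2^Bcf(s,c)$. Fatou's lemma gives $\E\int f(s,c)(\tilde c-c)\dk\le0$ for all plans from $(a,1)$. Apply this to the strategy that equals $\tilde u$ on $A\times[t,t')$, where $A\in\F_t$, and equals $u$ elsewhere. This gives (ii), and in particular \eqref{VI}. Conversely, by concavity of $F$, a plan satisfying \eqref{VI} maximizes $\Phi$. This proves uniqueness.

Next, replace $k$ by $k(1+\delta\psi)$, where $\psi$ is bounded, progressively measurable and vanishes on $\{k>n\}$. Differentiation at $\delta=0$ is justified by dominated convergence, and gives $\E\int_a^b\psi(cf(s,c)-kV)ds=0$. Hence
\begin{equation}\label{foc}
f(s,c)=V/X\quad\text{a.e.}
\end{equation}

\emph{Step 3: monotonicity.} Let $\tau$ be the first time at which $X=X'$, with $\tau=\infty$ if there is none. Test \eqref{VI} for each plan against the strategy that switches to the other one at $\tau$. Adding the two inequalities gives
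\[
\E^a\int_{[\tau,b]}(f(s,c)-f(s,c'))(c'-c)\dk\le0 .
\]
So $c=c'$ from $\tau$ on. Then also $V=V'$ and, by \eqref{foc}, $X=X'$ from $\tau$ on. Since wealth is continuous, $X\ge X'$ on $\{\xi\ge\xi'\}$.

Finally, applying (ii) with $t'=b$ to both plans,
\[
(X(t)-X'(t))\Big(\frac{V'(t)}{X'(t)}-\frac{V(t)}{X(t)}\Big)\ge\E^t\int_t^b(c-c')(f(s,c')-f(s,c))\dk\ge0 .
\]
By \eqref{foc}, $c\ge c'$ a.e.\ where $X>X'$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{spike}]
Let
\[
\zeta(s)=\int_0^s\chi\cdot dW+\int_0^s\big(\chi\cdot(\theta-\alpha)-\tfrac12|\chi|^2-(k^\circ-k)\big)dl .
\]
Let $\tau_n$ be the minimum of $T$ and the first time at which
\[
|\zeta|+|\log X|+P+\int_0^\cdot(|\chi|^2+|\theta|^2+|\alpha|^2+|q|^2+k)dl
\]
exceeds $n$. Fix $\tau=\tau_n$ and stop $\zeta$ at $\tau$, so that it is bounded and continuous. Put $c^\circ=k^\circ X$ before $\tau$ and $c^\circ=c$ afterwards. By \eqref{ratio}, the consumption under $u^\eps$ is $c^\circ(s)e^{\zeta(s)-\zeta(t)}$ on $[t,t+\eps)$ and $ce^Z$ afterwards, where $Z=\zeta(t+\eps)-\zeta(t)$.

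By (H3), $U(s,xe^z)-U(s,x)\ge g(s,x)\psi(z)$ for all real $z$, with $\psi(z)=(1-e^{-\Gamma z})/\Gamma$. Hence $J(t,u^\eps)-J(t,\hat u)$ is at least
\begin{equation}\label{lower}
\E^t\int_t^{t+\eps}\lambda(s-t)\big(\varphi(c^\circ e^{\zeta(s)-\zeta(t)})-\varphi(c)\big)ds+\E^t[p(t+\eps;t)\psi(Z)] .
\end{equation}
Replacing $p(t+\eps;t)$ by $P(t+\eps)$ changes this by $o(\eps)$ in $L^1$. This follows from \eqref{pP}, because $P$ is uniformly integrable and $\psi(Z)\to0$ boundedly.

Let $H=e^{-\Gamma\zeta}$. By \eqref{mart} and It\^o's formula, $PH$ has drift $H(\rho P-g-\Gamma1_{\{s<\tau\}}\Lambda)$. This drift is integrable and $PH$ is of class (D), so its local martingale part is a martingale. Therefore
\[
\E^t[P(t+\eps)\psi(Z)]=\E^t\int_t^{t+\eps}\Big\{\frac{\rho P-g}\Gamma\Big(1-\frac{H(s)}{H(t)}\Big)+\frac{H(s)}{H(t)}1_{\{s<\tau\}}\Lambda\Big\}ds .
\]

The processes $\rho P-g$, $1_{\{s<\tau\}}\Lambda$, $\varphi(c)$, $\varphi(c^\circ)$ and $c^\circ\varphi'(c^\circ)$ are Bochner integrable functions of $s$ with values in $L^1(\Omega)$. Almost every $t$ is a Lebesgue point of all of them. The increments $\zeta(s)-\zeta(t)$ are bounded and tend to zero a.s., uniformly on $[t,t+\eps]$. Moreover, for $|y|\le2n$,
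\[
|\varphi(c^\circ e^y)-\varphi(c^\circ)|\le e^{2n\Gamma}c^\circ\varphi'(c^\circ)|y| .
\]
Dividing \eqref{lower} by $\eps$, we obtain the asserted limit at each such $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dist}]
Write $I[\zeta]=\E^{t_j}\int_{t_j}^T\lambda(s-t_j)\zeta\dk$, so that $P_j=I[g]$.

(i) By (H3), $g/g'\ge e^{-\Gamma z^+}$. Jensen's inequality for the weights $g'/P_j'$ gives
\[
\log(P_j/P_j')\ge-\Gamma I[g'z^+]/P_j'\ge-\Gamma d_j .
\]
The opposite bound follows by symmetry. Also $|g-g'|\le\Gamma(g'z^++gz^-)$, so
\[
I\big[|g/P_j-g'/P_j'|\big]\le\frac{2I[|g-g'|]}{\max(P_j,P'_j)}\le2\Gamma d_j .
\]
Now $\beta_j=I[\omega g/P_j]$, where $\omega(s)=\lambda(s-t_{j-1})/\lambda(s-t_j)-1$ satisfies $|\omega|\le C\Delta_{j-1}$. This gives the bound on $\beta_j-\beta_j'$.

(ii) Let $w$ be the weight of $c'$, normalized by $w_j=1$. The Euler inequality on $[t_j,T]$ and its equality case give
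\begin{equation}\label{budget}
\E^{t_j}\int_{t_j}^Twg'e^z\dk\le P_j'\frac{X_j}{X_j'},\qquad\E^{t_j}\int_{t_j}^Twg'\dk=P_j' .
\end{equation}
We have $\lambda(s-t_j)\le e^{2LT}w(s)$. If $z\ge0$, then subtraction in \eqref{budget}, followed by the inequalities of Jensen and Bernoulli, gives
\[
d_j\le\log\Big(1+\frac{I[g'(e^z-1)]}{P_j'}\Big)\le\log\Big(1+e^{2LT}\Big(\frac{X_j}{X_j'}-1\Big)\Big)\le e^{2LT}\log\frac{X_j}{X'_j}.
\]

(iii) By \eqref{budget} and its counterpart for $c$, we have $I[g'e^z]\le CP_j'$ and $I[ge^{-z}]\le CP_j$. Hence $d_j\le C$, and $C^{-1}\le P_j/P_j'\le C$ by (i). Since
\[
\bar gz^2=g'(z^+)^2+g(z^-)^2\le2(g'e^z+ge^{-z}),
\]
we get $Q_j\le CP'_j$. The Cauchy--Schwarz inequality gives $d_j^2\le CQ_j/P'_j$.

(iv) Let $w$ be the weight of $c$, with $w_j=1$, and let $\delta=X_j/(2+2T)$. Testing the Euler inequality against the riskless plan gives $2\delta\,\E^{t_j}\int wm(s,c)\dk\le P_j$. Since $g(s,c)\le\delta m(s,c)+g(s,\delta)$,
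\[
P_j=\E^{t_j}\int_{t_j}^Twg\dk\le\tfrac12P_j+C .
\]
As $P_j$ is finite, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{elem}]
Put $\En=(x-x')(y'-y)$. Suppose first that $|z|>2\delta$; by symmetry we may take $z>0$. Then $y\le y'e^{-z/2}$, so $\En=|x-x'||y-y'|$ and $|y-y'|\ge yz/2$. Hence the first term on the left is at most $4\En$. Moreover,
\[
\En\ge x'y'(e^z-1)(1-e^{-z/2})\ge x'y'z^2/4,\qquad xy\le e^Bx'y' .
\]
So the whole left side is at most $C_1\En$, with $C_1=4+4e^B$.

If $|z|\le2\delta$, then $|x/x'-1|$ and $|y/y'-1|$ are bounded by a constant times $\delta$. So the left side and $C_1|\En|$ are both bounded by a constant times $\delta^2x'y'$, and the inequality holds for a large enough $C_2$.
\end{proof}

\end{document}
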